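\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Hh}{\mathsf H}
\newcommand{\D}{\mathcal D}
\newcommand{\Ed}{\mathcal E}
\newcommand{\lb}{\langle l\rangle}

\begin{document}

\title{Negative entropy, counterfeit syndromes and the dynamical
transition of low-density parity-check codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica symmetric entropy $s(p)$ of a low-density parity-check code
on the binary symmetric channel can be negative when it is evaluated at
the Nishimori temperature on the fixed point reached by belief
propagation. We determine what this number measures, for random
ensembles of positive rate whose degrees are bounded and at least two.
Call a distribution an imitation of the syndrome if, on every set of
checks up to a given size, it can be coupled to the true syndrome with a
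small fraction of disagreements. We prove that the largest entropy per
bit of an accurate imitation is asymptotically $h(p)-s(p)$, where $h(p)$
is the entropy of the noise. The value is the same for sets of large
constant size and of small linear size. When $s(p)<0$, some imitations
consist entirely of counterfeits, which no noise of about the right
weight can even approximately explain. We also prove that $s$ is negative
at and just above the belief propagation threshold, provided that the
ferromagnetic state is strictly stable there. The threshold then marks a
jump in the cost of ruling out counterfeits. Below it, reading a constant
number of checks suffices. Just above it, no constant number suffices,
and a nonadaptive test that tolerates a fixed fraction of corrupted
readings needs a linear number.
\end{abstract}

\maketitle

\section{Introduction}

Shannon's theorem fixes the largest noise level at which a code of given
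rate can be decoded~\cite{Shannon}. Gallager's low-density parity-check
(LDPC) codes~\cite{Gallager} come close to that level with a local
decoder, belief propagation (BP)~\cite{RU}. Their decoding problem is
also a diluted spin model, whose replica symmetric (RS) cavity equations
are the BP equations~\cite{MM}.

The cavity method describes two transitions~\cite{Glassy,Franz}. BP
fails above a dynamical threshold $p_d$, and optimal decoding fails above
a static threshold $p_c$. Huang~\cite{Huang} located both, for a family
of irregular codes, by computing the RS entropy $s(p)$ at the Nishimori
temperature. It is zero below $p_d$, negative between $p_d$ and $p_c$,
and positive above $p_c$. Huang attributes the negative part to
metastable states. A negative entropy cannot count noise vectors, and
usually only its sign is used. Does its value measure anything for a
single typical code?

Earlier work gives partial answers. For suitable ensembles the RS entropy
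is a lower bound on the conditional entropy of the noise~\cite{Tight},
and in some of them its positive part is known to be exact~\cite{GMU}.
These statements give no meaning to a negative value. Bethe entropies can
be read as averaged counts in graph covers~\cite{Vontobel}, where a
negative value says that the counted objects are typically absent. On the
erasure channel, $-s$ is proportional to the excess of checks over bits
in the graph left by the decoder~\cite{Maxwell}. We know of no
counterpart of this fact for the binary symmetric channel (BSC).

We answer the question by counting syndromes instead of noise vectors.
First, we consider all distributions that resemble the true syndrome on
every small set of checks, where small may mean a small positive fraction
of the checks. Their maximal entropy per bit is $h(p)-s(p)$
(Theorem~\ref{thm:ent}). Below $p_c$ the true syndrome has entropy
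$h(p)$ per bit. Thus $-s(p)$ is the part of its redundancy that cannot be
seen on small sets.

Second, we show that $s(p)<0$ on an interval starting at $p_d$ whenever
the ferromagnetic state is strictly stable at $p_d$. For even check
degrees, $s(p)<0$ on all of $(p_d,p_c)$ (Theorem~\ref{thm:sign}).

Finally, we ask how many checks must be read to certify that a syndrome
has an approximate explanation of the right weight. The number is bounded
below $p_d$. It is unbounded when $s(p)<0$, and then linear for
nonadaptive tests that tolerate corrupted readings
(Theorem~\ref{thm:cert}). The tests know the code and have unlimited
computing power. Random LDPC codes are known to be hard to test for exact
membership~\cite{BHR}, because a word far from the code can violate a
single check. Our definition excludes that obstruction, and the remaining
one depends on the noise level.

The closest earlier results concern sofic entropy, which counts labelings
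of a graph with prescribed \emph{average} local statistics. The first
moment formula that we use is due to Bowen~\cite{Bowen} and to Bordenave
and Caputo~\cite{BC}. Backhausz, Bordenave and Szegedy~\cite{BBS} and
Shriver~\cite{Shriver} showed that it gives the typical count under a
second moment condition. Shriver verified the condition for
nearest-neighbor Gibbs measures without hard constraints or
reconstruction. We borrow his idea that maximal entropy forces a Gibbs
property, which makes replicas independent. Entropy growth under noise
was used on random graphs in Ref.~\cite{BS}, and several copies of a
labeling on one biased graph in Ref.~\cite{Indep}. The syndrome is not a
nearest-neighbor Gibbs measure, and we need control of \emph{every} small
set of checks, however scattered. Maximizing entropy over
indistinguishable distributions is the idea of
pseudoentropy~\cite{HILL}.

Section~\ref{sec:model} contains the definitions.
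Section~\ref{sec:mf} relates the RS entropy to a counting problem and
builds the distributions that we need. The theorems are stated, proved
and discussed in Sec.~\ref{sec:res}, and Sec.~\ref{sec:sum} concludes.
Three elementary estimates are left to the Appendix.

\section{Model}
\label{sec:model}

We use the standard ensemble with bit and check degree profiles
$\Lambda(x)=\sum_l\Lambda_lx^l$ and
$\mathcal P(x)=\sum_k\mathcal P_kx^k$. Their coefficients are rational,
and all degrees lie between $2$ and a constant $d$. The edge profiles are
$\lambda=\Lambda'/\lb$ and $\rho=\mathcal P'/\langle k\rangle$. There are
$M$ bits, $K=\kappa M$ checks and $\Ed=\lb M$ edges, where
$\kappa=\lb/\langle k\rangle<1$. The length $M$ tends to infinity through
the values for which all node counts are integers. Each node has numbered
sockets, and the factor graph $G$ is uniform among the $\Ed!$ matchings
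of bit sockets to check sockets. ``With high probability'' (w.h.p.)
refers to the choice of $G$.

The BSC produces independent spins $\zeta_i$, equal to $-1$ with
probability $p\in(0,1/2]$. The syndrome is
\begin{equation}
z_\mu=\prod_{i\in\partial\mu}\zeta_i ,
\end{equation}
and its law for a given graph is $\pi_G$. We write $\pi_G^t$ for the law
obtained when each $z_\mu$ then flips independently at rate one for a
time $t$. Two checks are \emph{adjacent} if they share a bit. Distance
and connectedness for checks refer to this relation. Under $\pi^t_G$,
disjoint sets of checks with no adjacency between them carry independent
signs.

We write $S$ for Shannon entropy in nats and $h$ for the binary entropy
function. For two laws on $\{\pm1\}^A$, let $\D$ be the least expected
number of disagreements in a coupling. This is a convex metric, and it
dominates the total variation distance $\|\cdot\|_{\rm TV}$. A law $\nu$
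on $\{\pm1\}^K$ is an \emph{$(n,\epsilon)$-imitation} if its marginals
satisfy
\begin{equation}
\D(\nu_A,\pi_{G,A})\le\epsilon|A|
\qquad\text{for every set $A$ of at most $n$ checks.}
\end{equation}

A spin configuration $\sigma$ violates check $\mu$ if
$\prod_{i\in\partial\mu}\sigma_i\ne z_\mu$. A pattern $z\in\{\pm1\}^K$ is
a \emph{$\delta$-counterfeit} if every $\sigma$ with at most
$(p+\delta)M$ negative spins violates more than $\delta M$ checks.

A \emph{$\delta$-certifier} is a randomized algorithm that knows $G$ and
$p$ and reads some entries of $z$. It must accept $z\sim\pi_G$ with
probability at least $2/3$, and each $\delta$-counterfeit with
probability at most $1/3$. It is \emph{nonadaptive} if the set $A$ that
it reads depends only on its coins. A nonadaptive certifier is
\emph{$\epsilon$-tolerant} if, with probability at least $2/3$ over its
coins and $z\sim\pi_G$, it would accept every string that differs from
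$z_A$ in at most $\epsilon|A|$ places.

\section{Mean-field Computation}
\label{sec:mf}

\subsection{Replica symmetric entropy}

We describe a symmetric noisy observation of a spin by the law $a$ on
$[0,1]$ of $|m|$, where $m$ is the posterior magnetization. The law
$a\circledast a'$ describes two independent observations of one spin, and
$a\boxtimes a'$ is the law of the product of two independent samples. Put
\begin{equation}\label{series}
Q_j(a)=\int m^{2j}\,da,\qquad
\Hh(a)=\int h\Bigl(\frac{1-m}2\Bigr)da=\ln2-\sum_{j\ge1}g_jQ_j(a),\qquad
g_j=\frac1{2j(2j-1)} .
\end{equation}
The integrals and both operations extend linearly to signed measures.

We use the following standard facts~\cite[Ch.~4]{RU}. The two operations
and $\Hh$ are weakly continuous, and for probability laws
\begin{equation}\label{dual}
\Hh(a\circledast a')+\Hh(a\boxtimes a')=\Hh(a)+\Hh(a').
\end{equation}
The law $a'$ is \emph{degraded} from $a$ if the signed magnetizations can
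be coupled so that $m'=\E[m|m']$. Degradation lowers every $Q_j$. It is
preserved by both operations, by mixtures and by weak limits.

Let $c=\delta_{1-2p}$ and $b_t=\delta_{e^{-2t}}$. Density evolution for
$\pi^t_G$ is
\begin{equation}\label{DE}
y_0=\delta_0,\qquad x_r=c\circledast\lambda(y_r),\qquad
y_{r+1}=b_t\boxtimes\rho(x_r).
\end{equation}
Powers are taken with $\circledast$ in $\lambda,\Lambda$ and with
$\boxtimes$ in $\rho,\mathcal P$. The iterates improve with $r$, degrade
with $p$ and $t$, and converge to a fixed point $(x,y)$. Define
\begin{equation}\label{Phi}
\Phi_t(x,y)=\bigl[h(p)+\lb\Hh(y)-\Hh(c\circledast\Lambda(y))\bigr]
+\kappa\Hh(b_t\boxtimes\mathcal P(x))-\lb\Hh(x\boxtimes y),
\end{equation}
and set
\begin{equation}
\phi_r(t)=\Phi_t(x_r,y_{r+1}),\qquad
\phi(t)=\lim_{r\to\infty}\phi_r(t)=\Phi_t(x,y),\qquad
s(p)=h(p)-\phi(0).
\end{equation}
The three terms of Eq.~(\ref{Phi}) are the mean free energy shifts of a
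bit, a check and an edge at the Nishimori temperature, with a normalized
prior. The function $s(p)$ is the RS entropy shown in Fig.~2 of
Ref.~\cite{Huang}.

The threshold $p_d$ is the supremum of the $p$ for which $x=\delta_1$ at
$t=0$. Under our assumptions $0<p_d<1/2$~\cite{RU}. The threshold $p_c$
is the supremum of the $p$ for which $S(\zeta|z,G)/M\to0$.

We will need the response of $\phi$ to noise on the checks. Let
\begin{equation}
\psi(u)=u\ln\frac{1+u}{1-u},\qquad
J_r(t)=\int\psi\;d\bigl(b_t\boxtimes\mathcal P(x_r)\bigr),\qquad
J(t)=\lim_{r\to\infty}J_r(t).
\end{equation}

\begin{lemma}\label{lem:der}
The functions $\phi(t)$ and $s(p)$ are right-continuous. For almost every
$t>0$,
\begin{equation}\label{der}
\phi(t+\eta)-\phi(t)=\kappa J(t)\,\eta+O(\eta^2)
\qquad(\eta\downarrow0).
\end{equation}
\end{lemma}

\begin{proof}
Each $Q_j(x_r)$ is continuous and nonincreasing in $t$ and in $p$. Hence
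$Q_j(x)=\sup_rQ_j(x_r)$ is right-continuous in each parameter, and so is
$Q_j(y)$. These moments determine weak convergence, which proves the
first claim.

Take $t>0$ at which the monotone functions $Q_1(x)$ and $Q_1(y)$ are
differentiable. Let $\Delta x,\Delta y,\Delta b$ be the changes from $t$
to $t+\eta$. Each of them has $Q_1=O(\eta)$. All the laws involved are
supported in a fixed interval $[0,m_0]$ with $m_0<1$. If $a'$ is degraded
from $a$ and $g$ is even and smooth, Taylor's formula in the martingale
coupling gives
\[
\Bigl|\int g\,d(a-a')\Bigr|\le\tfrac12\max_{|m|\le m_0}|g''(m)|\;Q_1(a-a').
\]
Every term of $\Phi$ integrates a kernel, smooth and even in each
magnetization, against a product measure. Expand it in the three
differences. Applying the last bound in two variables shows that the
terms with two or more differences are $O(\eta^2)$.

The terms linear in $\Delta x$ cancel because $y=b_t\boxtimes\rho(x)$.
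Since $x=c\circledast\lambda(y)$, those linear in $\Delta y$ sum to
$\lb[\Hh(\Delta y)-\Hh(x\circledast\Delta y)-\Hh(x\boxtimes\Delta y)]$,
which is zero by Eq.~(\ref{dual}). The term linear in $\Delta b$ gives
Eq.~(\ref{der}), because the derivative of $h((1-e^{-2\eta}u)/2)$ at
$\eta=0$ is $\psi(u)$.
\end{proof}

\subsection{Counting local patterns}

A \emph{marked graph} is a factor graph with a sign, or a pair of signs,
on each check. We record what BP sees along an edge by two half-trees.
Let $\hat T^0_{\mu\to i}$ be empty. The half-tree $T^r_{i\to\mu}$ lists
the degree of $i$, the socket number of the edge at $i$, and the
half-trees $\hat T^r$ entering the other sockets of $i$. The half-tree
$\hat T^{r+1}_{\mu\to i}$ lists the degree and mark of $\mu$, the socket
number at $\mu$, and the half-trees $T^r$ entering its other sockets.

Fix a depth $r$. The \emph{star} of a bit is the list of its incoming
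$\hat T^{r+1}$. The star of a check is its mark together with the list of
its incoming $T^r$. The \emph{label} of an edge is
$(T^r_{i\to\mu},\hat T^{r+1}_{\mu\to i})$, and it can be computed from
the star at either end.

A \emph{type} $\tau$ consists of a distribution of stars $\tau_l$ for
each bit degree and $\hat\tau_k$ for each check degree. We require that
both sides induce the same distribution $\tau_{\rm e}$ of edge labels.
The star frequencies of a marked graph form a type. Put
\begin{equation}
F(\tau)=\sum_l\Lambda_lS(\tau_l)
+\kappa\sum_k\mathcal P_kS(\hat\tau_k)-\lb S(\tau_{\rm e}).
\end{equation}

The graph $G$ converges locally to the usual random tree, with degrees
drawn from $\lambda$ and $\rho$ and uniform socket numbers~\cite{RU}.
Marking this tree with a syndrome flipped for time $t$ gives the
\emph{tree model at $t$}. Its type is denoted by $\tau^{r,t}$.

\begin{lemma}\label{lem:count}
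(i) The number of marked graphs of type $\tau$, if nonzero, is
$\Ed!\,e^{MF(\tau)+O(\ln M)}$, uniformly in $\tau$ for fixed $r$. Every
type is a limit, as $M\to\infty$, of types of marked graphs.

(ii) $F(\tau^{r,t})=\phi_r(t)$. The type of two independent such markings
of the same tree has $F=2\phi_r(t)$.
\end{lemma}

\begin{proof}
(i) Assign stars to the nodes with the prescribed frequencies, and match
sockets with equal edge labels. By induction on the depth of truncation,
the assigned half-trees are the true half-trees of the resulting marked
graph. So every marked graph of type $\tau$ arises exactly once. Their
number is a product of multinomial coefficients times
$\prod_e(\Ed\tau_{\rm e}(e))!$, and Stirling's formula gives the
estimate.

Types form a rational polytope, so rational types are dense. A rational
type has integer counts at all multiples of some length. For other
lengths, add a marked component of bounded size.

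(ii) Write the probability of a half-tree $T_{i\to\mu}$ jointly with
$\zeta_i=\sigma$ as $Np_{i\to\mu}(\sigma)$. Write the probability of
$\hat T_{\mu\to i}$ given $\zeta_i=\sigma$ as
$\hat N\hat p_{\mu\to i}(\sigma)$. Here $p_{i\to\mu}$ and
$\hat p_{\mu\to i}$ are normalized, and they are the BP messages. Let
$m_{i\to\mu}$ be the mean of $p_{i\to\mu}$, and $p_0$ the law of
$\zeta_i$. A bit star, a check star and an edge label have probabilities
$Z_i\prod\hat N$, $Z_\mu\prod N$ and $Z_{i\mu}N\hat N$, where
\[
Z_i=\sum_\sigma p_0(\sigma)\prod_\mu\hat p_{\mu\to i}(\sigma),\qquad
Z_\mu=\frac{1+e^{-2t}z_\mu\prod_im_{i\to\mu}}2,\qquad
Z_{i\mu}=\sum_\sigma p_{i\to\mu}(\sigma)\hat p_{\mu\to i}(\sigma).
\]
The factors $N$ and $\hat N$ cancel in $F$. The posterior probability of
the true spin is $p_0(\zeta_i)\prod_\mu\hat p_{\mu\to i}(\zeta_i)/Z_i$.
Taking mean logarithms shows that $-\E\ln Z_i$ is the bracket in
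Eq.~(\ref{Phi}) at $y_{r+1}$. The same argument and Eq.~(\ref{dual}) give
$-\E\ln Z_{i\mu}=\Hh(x_r\boxtimes y_{r+1})$. Finally,
$-\E\ln Z_\mu=\Hh(b_t\boxtimes\mathcal P(x_r))$.

The same cancellation gives $F=0$ for the unmarked tree. A second
independent marking doubles the conditional entropy of the marks, and
hence doubles $F$.
\end{proof}

We record two consequences, both valid for one or two signs per check.
There are polynomially many types, and $F$ is bounded and continuous. So
if the type of a random marked graph $(\Gamma,z)$ converges in
probability to $\tau$, then
\begin{equation}\label{entbound}
S(\Gamma,z)\le\ln\Ed!+MF(\tau)+o(M).
\end{equation}

Next, let $n_r$ bound the number of checks in two stars, and let $\Gamma$
converge locally to the tree. Suppose that
$\|\nu_A-\pi^t_{\Gamma,A}\|_{\rm TV}\le\epsilon$ whenever $|A|\le n_r$
and $A$ avoids a set $\mathcal B$. Then the type $\tau(z)$ satisfies
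\begin{equation}\label{conc}
\E_\nu\|\tau(z)-\tau^{r,t}\|_2^2\le C_r(\epsilon+|\mathcal B|/M)+o(1).
\end{equation}
Indeed, the squared distance is an average, over pairs of nodes, of
bounded functions of their two stars. Under $\pi^t_\Gamma$ its mean is
$o(1)$, since distant stars are independent.

\subsection{Syndromes without long-range correlation}

The next lemma is the main step. In its proof we choose the graph and the
signs together, with maximal entropy. Equation~(\ref{der}) then leaves no
room for long-range correlation, and this forces the graph to be almost
uniform.

\begin{lemma}\label{lem:main}
Fix $t>0$ satisfying Eq.~(\ref{der}), an integer $D$ and $\delta>0$.
There is a sequence $\epsilon_M\to0$ for which the following holds w.h.p.
There are a law $\nu$ with $S(\nu)\ge M(\phi(t)-\delta)$ and a set
$\mathcal B$ of at most $\epsilon_MM$ checks such that
\begin{equation}\label{good}
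\D(\nu_A,\pi^t_{G,A})\le\epsilon_M|A|
\end{equation}
for every set $A$ that avoids $\mathcal B$ and whose connected components
have at most $D$ checks.
\end{lemma}

\begin{proof}
\emph{Step 1: a biased graph.} By Lemma~\ref{lem:count} and a diagonal
choice, there are depths $r_M\to\infty$ and realizable types $\tau_M$
with $\|\tau_M-\tau^{r_M,t}\|_1\to0$ such that a uniform marked graph
$(\Gamma,z^0)$ of type $\tau_M$ has
\[
S(\Gamma,z^0)=\ln\Ed!+M\phi(t)+o(M).
\]
Each value of $\Gamma$ has probability at most $e^{O(M)}/\Ed!$. By (A1)
of the Appendix, only $o(M)$ nodes lie on cycles of any fixed length,
with probability tending to one. Hence $(\Gamma,z^0)$ converges locally
to the tree model at $t$. That is, node averages of bounded local
functions converge in probability to their tree expectations.

Obtain $z^\eta$ from $z^0$ by flipping each sign at rate one for time
$\eta$. For fixed $\eta>0$, the pair $(\Gamma,z^\eta)$ converges locally
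to the tree model at $t+\eta$. Equation~(\ref{entbound}), with $r$
arbitrarily large, gives
\[
S(\Gamma,z^\eta)-S(\Gamma,z^0)\le M[\phi(t+\eta)-\phi(t)]+o(M).
\]
Let $u_\mu$ be the conditional mean of the sign at $\mu$, given $\Gamma$
and all the other signs. The master equation of the flips gives
\[
\frac{d}{d\eta}S(\Gamma,z^\eta)=\sum_\mu\E\,\psi(u_\mu)\ge0 .
\]
Apply the mean value theorem and Eq.~(\ref{der}), and let $\eta$ tend to
zero slowly with $M$. We obtain positive times $\eta_M\to0$ such that
$z=z^{\eta_M}$ satisfies
\begin{equation}\label{step1}
S(\Gamma,z)\ge\ln\Ed!+M\phi(t)-o(M),\qquad
\frac1K\sum_\mu\E\,\psi(u_\mu)\le J(t)+o(1).
\end{equation}
The pair $(\Gamma,z)$ still converges locally to the tree model at $t$.
Let $\nu_\Gamma$ be the law of $z$ given $\Gamma$.

\emph{Step 2: local prediction is optimal.} Let $w^r_\mu$ be the
conditional mean of $z_\mu$ under $\pi^t_\Gamma$, given the other signs
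within distance $r$. This is a local function that does not involve
$z_\mu$, and $|w^r_\mu|\le e^{-2t}$. In the tree model its modulus has
law $b_t\boxtimes\mathcal P(x_r)$. We evaluate it on the pattern $z$ of
Step~1. Since $\psi''\ge4$,
\[
\E\,\psi(u_\mu)\ge
\E\bigl[\psi(w^r_\mu)+\psi'(w^r_\mu)(z_\mu-w^r_\mu)\bigr]
+2\,\E(u_\mu-w^r_\mu)^2 .
\]
In the linear term we replaced $u_\mu$ by $z_\mu$, using the definition
of $u_\mu$. The average of the bracket over $\mu$ tends to its tree value
$J_r(t)$. By Eq.~(\ref{step1}),
\begin{equation}\label{step2}
\limsup_{M\to\infty}\frac2K\sum_\mu\E(u_\mu-w^r_\mu)^2\le J(t)-J_r(t).
\end{equation}

\emph{Step 3: decorrelation.} For a connected set $C$ of at most $D$
checks, let $W=W(C)$ consist of $C$ and the checks adjacent to it. Put
\[
e(C)=\E_{\nu_\Gamma}
\bigl\|\nu_\Gamma(z_C\in\cdot\,|z_{W^c})-\pi^t_{\Gamma,C}\bigr\|_{\rm TV}.
\]
Let $V$ be the set of checks within distance $r$ of $W$. We compare two
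laws of $z_W$, namely $\nu_\Gamma(\cdot\,|z_{W^c})$ and
$\pi^t_\Gamma(\cdot\,|z_{V\setminus W})$. The marginal of the second on
$C$ is exactly $\pi^t_{\Gamma,C}$, because no check outside $W$ shares a
bit with $C$.

The single-site conditional means of the first law are the $u_\mu$. Those
of the second are
$v_{\mu,C}=\E_{\pi^t_\Gamma}[z_\mu|z_{V\setminus\mu}]$, which are bounded
by $e^{-2t}$. By (A3),
\begin{equation}\label{eC}
e(C)\le C_1\sum_{\mu\in W}\E_{\nu_\Gamma}
\bigl(|u_\mu-w^r_\mu|+|w^r_\mu-v_{\mu,C}|\bigr),
\end{equation}
where $C_1$ depends only on $d$, $D$ and $t$.

Each $\mu$ lies in $W(C)$ for a number of sets $C$ bounded in terms of
$d$ and $D$. The function $(w^r_\mu-v_{\mu,C})^2$ is local. In the tree
model, given the tree, its mean is at most that of
$(w^r_\mu-w^\infty_\mu)^2$, where $w^\infty_\mu$ is the limit of the
bounded martingale $w^r_\mu$. Sum Eq.~(\ref{eC}) over $C$, use
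Eq.~(\ref{step2}), and let first $M$ and then $r$ tend to infinity. The
left side does not depend on $r$, so $\E\sum_Ce(C)=o(M)$.

Let $\mathcal B$ be the union of the sets $C$ with $e(C)>\epsilon_M$. If
$\epsilon_M\to0$ slowly, then $|\mathcal B|\le\epsilon_MM$ with
probability tending to one. Let $A$ avoid $\mathcal B$ and have
components of size at most $D$. For each component $C$, all the others
lie outside $W(C)$. Reveal the components one after another, and couple
the conditional law of each optimally with $\pi^t_{\Gamma,C}$. By
convexity, the coupling fails on $C$ with probability at most $e(C)$.
Since $\pi^t_{\Gamma,A}$ is the product over the components, this proves
Eq.~(\ref{good}) for $\Gamma$ and $\nu_\Gamma$.

\emph{Step 4: removing the bias.} Given $\Gamma$, draw $z$ and $z'$
independently from $\nu_\Gamma$. The pair $(\Gamma,z)$ does not depend on
$D$, so Step~3 also applies with $n_r$ in place of $D$. By
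Eq.~(\ref{conc}), the type of $(\Gamma,z,z')$ converges to that of two
independent markings. Lemma~\ref{lem:count} and Eq.~(\ref{entbound}),
with $r$ arbitrarily large, give
$S(\Gamma,z,z')\le\ln\Ed!+2M\phi(t)+o(M)$. Therefore
\begin{equation}\label{unbias}
S(\Gamma)=2S(\Gamma,z)-S(\Gamma,z,z')\ge\ln\Ed!-o(M).
\end{equation}

Let $\mathcal G$ be the set of values of $\Gamma$ for which
$S(\nu_\Gamma)\ge M(\phi(t)-\delta)$ and $|\mathcal B|\le\epsilon_MM$. By
Eq.~(\ref{step1}), $\E\,S(\nu_\Gamma)\ge M\phi(t)-o(M)$, while always
$S(\nu_\Gamma)\le K\ln2$. So $q=\Pr(\Gamma\in\mathcal G)$ stays away from
zero. Comparing $S(\Gamma)\le\ln2+q\ln|\mathcal G|+(1-q)\ln\Ed!$ with
Eq.~(\ref{unbias}) gives $|\mathcal G|\ge e^{-o(M)}\Ed!$.

Let $X$ be the least number of edges in which the uniform graph $G$
differs from a member of $\mathcal G$. Maurey's inequality for Lipschitz
functions of a uniform permutation~\cite{Maurey} states that
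$\Pr(|X-\E X|\ge u)\le2e^{-c_0u^2/\Ed}$ with an absolute $c_0>0$. Since
$\Pr(X=0)\ge e^{-o(M)}$, we get $\E X=o(M)$. So w.h.p. $G$ differs in
$o(M)$ edges from some $\Gamma\in\mathcal G$.

Take $\nu=\nu_\Gamma$, and add to $\mathcal B$ the checks with a changed
edge. A set that avoids the new $\mathcal B$ has the same components and
the same syndrome law in $G$ as in $\Gamma$. Enlarging $\epsilon_M$
completes the proof.
\end{proof}

\section{Results and Discussions}
\label{sec:res}

All results refer to an ensemble as in Sec.~\ref{sec:model} and a fixed
$p\in(0,1/2]$. Constants may depend on both.

\subsection{What the entropy measures}

\begin{theorem}\label{thm:ent}
(a) For all $\epsilon,\delta>0$ there is $a>0$ such that w.h.p. there
exists an $(aM,\epsilon)$-imitation with entropy at least
$M[h(p)-s(p)-\delta]$.

(b) For every $\delta\in(0,1)$ there are constants $n$ and $\epsilon>0$
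such that w.h.p. all $(n,\epsilon)$-imitations give mass at least
$1-\delta$ to one set of at most $e^{M[h(p)-s(p)+\delta]}$ patterns. In
particular, their entropy is at most $M[h(p)-s(p)+2\delta]$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:der}, choose $t\in(0,\epsilon/4)$ that satisfies
Eq.~(\ref{der}) and $\phi(t)\ge\phi(0)-\delta/3$. By (A2), there are
$a>0$ and $D$ such that w.h.p. every set $A$ of at most $aM$ checks
splits into components of size at most $D$ after at most $\epsilon|A|/4$
checks are deleted. Take $\nu$ and $\mathcal B$ from
Lemma~\ref{lem:main}, with $\delta/3$ in place of $\delta$. Every such
$A$ that avoids $\mathcal B$ then satisfies
\begin{equation}\label{outside}
\D(\nu_A,\pi^t_{G,A})\le(\epsilon/4+\epsilon_M)|A|.
\end{equation}

We now repair $\nu$ near $\mathcal B$. Let $L=\lceil4/\epsilon\rceil$ and
choose $j$ uniformly in $\{1,\dots,L\}$. Draw $z$ from $\nu$, and
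overwrite all checks within distance $j$ of $\mathcal B$ with an
independent sample from $\pi^t_G$. Call the resulting law $\nu'$. All
changes lie in a fixed set of $o(M)$ checks, so $S(\nu')\ge S(\nu)-o(M)$.

Let $|A|\le aM$. Given $j$, split $A$ into $A_<$, $A_=$ and $A_>$
according to whether the distance to $\mathcal B$ is less than, equal to
or greater than $j$. Under both the repaired law and $\pi^t_G$, the signs
on $A_<$ have law $\pi^t_{G,A_<}$ and are independent of those on $A_>$.
Equation~(\ref{outside}) applies to $A_>$, and the mean of $|A_=|$ over
$j$ is at most $|A|/L$. Also $\D(\pi^t_{G,A},\pi_{G,A})\le t|A|$. Hence,
for large $M$,
\[
\D(\nu'_A,\pi_{G,A})\le(\epsilon/4+\epsilon_M+1/L+t)|A|\le\epsilon|A| .
\]

(b) Choose $r$ and a neighborhood $U$ of $\tau^{r,0}$ on which
$F\le\phi(0)+\delta/2$. By Lemma~\ref{lem:count} and Markov's inequality,
w.h.p. at most $e^{M(\phi(0)+\delta)}$ patterns on $G$ have their type in
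$U$. Take $n=n_r$. By Eq.~(\ref{conc}), for small $\epsilon$ every
$(n,\epsilon)$-imitation gives these patterns mass at least $1-\delta$.
Its entropy is then at most $\ln2+M(\phi(0)+\delta)+\delta K\ln2$.
\end{proof}

The true syndrome has mean entropy $Mh(p)-S(\zeta|z,G)$, which is
$Mh(p)-o(M)$ below $p_c$. There, to leading order, the best imitation
exceeds the truth by exactly $-Ms(p)$. Enlarging the sets from a large
constant size to a small linear size removes none of this excess. It does
disappear when the whole syndrome is compared: by Fano's inequality, a
$(K,\epsilon)$-imitation with $\epsilon\le1/2$ has entropy within
$Kh(\epsilon)$ of $S(\pi_G)$.

\subsection{The sign of the entropy}

\begin{theorem}\label{thm:sign}
(a) $s(p)=0$ for $p<p_d$.

(b) If the ferromagnetic state is strictly stable at $p_d$, that is,
\begin{equation}\label{stab}
2\sqrt{p_d(1-p_d)}\;\lambda'(0)\rho'(1)<1,
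\end{equation}
then $s(p)<0$ on $[p_d,p_d+\eta)$ for some $\eta>0$.

(c) If all check degrees are even, then $s(p)<0$ for $p_d<p<p_c$.
\end{theorem}

\begin{proof}
Throughout, $t=0$. Part (a) follows from
$\Phi_0(\delta_1,\delta_1)=h(p)$.

(b) We first quantify the monotonicity of $\Phi$ along density evolution,
which is due to Kumar \emph{et al.}~\cite{KYMP}. Write $q_j=Q_j(x_r)$ and
$q_j'=Q_j(x_{r+1})\ge q_j$. By Eq.~(\ref{series}),
\[
\Phi_0(x_r,y_{r+1})-\Phi_0(x_{r+1},y_{r+1})
=\kappa\sum_jg_j
\bigl[\mathcal P(q'_j)-\mathcal P(q_j)-\mathcal P'(q_j)(q'_j-q_j)\bigr]
\ge\frac\kappa2\mathcal P(q_1'-q_1).
\]

Next move $y$ linearly from $y_{r+1}$ to $y_{r+2}=y_{r+1}+\Delta$. The
initial derivative of $\Phi_0(x_{r+1},y)$ is zero by Eqs.~(\ref{dual})
and~(\ref{DE}). The second derivative is
$-\sum_ll(l-1)\Lambda_l\Hh(\Delta_l\circledast\Delta)$, where
$\Delta_l=c\circledast y^{\circledast(l-2)}\circledast\Delta$. It is
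nonpositive, because Eq.~(\ref{dual}) and degradation give
$\Hh(\Delta_l\circledast\Delta)=\sum_jg_jQ_j(\Delta_l)Q_j(\Delta)\ge0$.
With $e_r=1-Q_1(x_r)$, we conclude that
\begin{equation}\label{drop}
\phi_r(0)-\phi_{r+1}(0)\ge\frac\kappa2\mathcal P(e_r-e_{r+1}).
\end{equation}

The Bhattacharyya parameter $B_r=\int\sqrt{1-m^2}\,dx_r$ satisfies
$B_r^2\le e_r\le B_r$. It is multiplicative under $\circledast$ and
subadditive under $\boxtimes$, so
$B_{r+1}\le2\sqrt{p(1-p)}\,\lambda(\rho'(1)B_r)$. By Eq.~(\ref{stab}),
there are $\beta,\theta\in(0,1)$ such that, for all $p$ near $p_d$,
\begin{equation}\label{basin}
e_r\le\beta^2\quad\Longrightarrow\quad
e_{r+n}\le\beta\theta^n\ \text{ for all }n .
\end{equation}
At $p=p_d$ we have $e_r\ge\beta^2$ for every $r$. Otherwise continuity in
$p$ and Eq.~(\ref{basin}) would make BP succeed above $p_d$.

Fix $n$ with $\beta\theta^n\le\beta^2/4$, and fix $r$. For $p$ slightly
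below $p_d$ we have $e_r>\beta^2/2$, and the sequence decreases to zero.
Let $i\ge r$ be the last index with $e_i>\beta^2/2$. Then
$e_{i+1+n}\le\beta^2/4$, so one of these $n+1$ steps has size at least
$\beta^2/(4n+4)$. By Eq.~(\ref{drop}) and part (a),
\[
\phi_r(0)\ge h(p)+c_1,\qquad
c_1=\frac\kappa2\mathcal P\Bigl(\frac{\beta^2}{4n+4}\Bigr)>0 .
\]
Let $p\uparrow p_d$ and then $r\to\infty$. This gives $s(p_d)\le-c_1$,
and right-continuity completes the proof of (b).

(c) For even check degrees, Montanari's bound~\cite{Tight} states that,
at every noise level and for every trial law $x$,
\[
\liminf_{M\to\infty}S(\zeta|z,G)/M\ge h(p)-\Phi_0(x,\rho(x)).
\]
Apply it at a level $p'\in(p,p_c)$, using the fixed point $(x,y)$ of
level $p$. With $c'=\delta_{1-2p'}$, Eqs.~(\ref{series})
and~(\ref{dual}) give
\[
0\ge s(p)+\Hh\bigl((c'-c)\circledast\Lambda(y)\bigr)
=s(p)+\sum_jg_j\,[Q_j(c)-Q_j(c')]\,[1-Q_j(\Lambda(y))].
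\]
Since $p>p_d$, we have $y\ne\delta_1$ and so $\Lambda(y)\neq\delta_1$.
The sum is therefore positive.
\end{proof}

The ensembles of Ref.~\cite{Huang} have
$(\Lambda_2,\Lambda_3)=(\mathcal P_4,\mathcal P_6)=(\alpha,1-\alpha)$.
Part (c) covers every rational $\alpha$. Here
$\lambda'(0)\rho'(1)=\alpha(30-18\alpha)/(3-\alpha)^2$, so part (b)
applies at least for $\alpha<(18-3\sqrt{17})/19\simeq0.296$. This range
includes the regular code and the code $\alpha=0.2$ singled out there.
Part (b) also covers every ensemble whose bit degrees are at least three.

\subsection{Counterfeits and certification}

\begin{theorem}\label{thm:cert}
(a) Let $p<p_d$. For every $\delta>0$ there are constants $n$ and
$\epsilon>0$ such that w.h.p. some nonadaptive $\epsilon$-tolerant
$\delta$-certifier reads at most $n$ checks.

(b) Let $s(p)<0$. There is $\delta>0$ with the following property. For
every $\epsilon>0$ and every integer $n$ there is $a>0$ such that w.h.p.
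\begin{enumerate}
\item[(i)] some $(aM,\epsilon)$-imitation is supported on
$\delta$-counterfeits;
\item[(ii)] no $\delta$-certifier, adaptive or not, reads at most $n$
checks;
\item[(iii)] no nonadaptive $\epsilon$-tolerant $\delta$-certifier reads
at most $aM$ checks.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\hat\sigma(z)$ be the estimate of the noise after $r$ rounds of
BP. Let $N_1$ be its number of negative spins and $N_2$ the number of
checks that it violates. By density evolution and Markov's inequality we
can fix $r$ so that, w.h.p., a true syndrome gives
$N_1\le(p+\delta/2)M$ and $N_2\le\delta M/2$ with probability at least
$0.9$. A $\delta$-counterfeit gives $N_1>(p+\delta)M$ or $N_2>\delta M$.

Each spin of $\hat\sigma$, and each violation, depends on at most a
constant number $n_1$ of checks. Sample $n_0$ random bits and $n_0$
random checks. For a large constant $n_0$, this estimates $N_1$ and $N_2$
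to within $\delta M/8$ with probability at least $0.9$, for every $z$.
Accept if the estimates are at most $(p+3\delta/4)M$ and $3\delta M/4$.

With probability $1-o(1)$, different samples read disjoint sets of
checks. Altering a fraction $\epsilon$ of the readings then affects at
most $2\epsilon n_0n_1$ samples. For $\epsilon=\delta/(16n_1)$ it moves
each estimate by at most $\delta M/8$, so the certifier is tolerant.

(b) Write $\phi=h(p)+|s(p)|$. We have $p<1/2$, since
$s(1/2)=(1-\kappa)\ln2>0$. For small $\delta$, the number of patterns
that are not $\delta$-counterfeits is at most
\[
e^{M[h(p+\delta)+\kappa h(\delta/\kappa)]}\le e^{M(\phi-|s(p)|/2)} .
\]
Fix such a $\delta$, and let $\delta'>0$ be small. By
Theorem~\ref{thm:ent}(a), there is an $(aM,\epsilon')$-imitation $\nu$
with entropy at least $M(\phi-\delta')$. We take
$\epsilon'\le\epsilon/2$ small enough that Theorem~\ref{thm:ent}(b)
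applies with $\delta'$.

Let $q$ be the mass that $\nu$ gives to patterns that are not
counterfeits. Divide the counterfeits into those inside and those outside
the set of Theorem~\ref{thm:ent}(b). Then
\[
\phi-\delta'\le S(\nu)/M\le
q(\phi-|s(p)|/2)+(1-q)(\phi+\delta')+\delta'\ln2+o(1).
\]
Hence $q\le6\delta'/|s(p)|$, which is at most $\epsilon/2$ for small
$\delta'$. Conditioning $\nu$ on the counterfeits moves each marginal
$\nu_A$ by at most $q|A|$ in $\D$. This proves (i).

For fixed coins, an algorithm that reads $n$ checks is a decision tree
with at most $2^n$ leaves. Its acceptance probabilities under $\pi_G$ and
under an $(n,\epsilon')$-imitation differ by at most $2^nn\epsilon'$.
Applying (i) with $\epsilon'<2^{-n}/(3n)$ gives (ii).

For (iii), apply (i) with $\epsilon/4$. Given the coins, couple the
imitation to the true syndrome on the set $A$ that is read. They differ
in more than $\epsilon|A|$ places with probability at most $1/4$. A
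tolerant certifier would thus accept the imitation with probability at
least $2/3-1/4>1/3$. This is impossible for a law supported on
counterfeits.
\end{proof}

Under condition~(\ref{stab}), Theorems~\ref{thm:sign}
and~\ref{thm:cert} characterize the dynamical transition without
reference to a decoder. It is the smallest noise level at which, for some
$\delta>0$, a bounded number of checks no longer suffices to rule out
$\delta$-counterfeits.

\section{Summary}
\label{sec:sum}

For random LDPC codes of positive rate with bounded degrees at least two,
the RS entropy at the BP fixed point has an exact meaning at every noise
level of the BSC. The quantity $h(p)-s(p)$ is the largest entropy per bit
compatible with the appearance of the syndrome on small sets of checks.
Below $p_c$, a negative $s(p)$ is the amount of redundancy that these
sets miss. Its presence implies that counterfeit syndromes can imitate
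the true one. When the ferromagnetic state is strictly stable at $p_d$,
this happens from $p_d$ onward, at least on an interval. The cost of
tolerant nonadaptive certification then jumps from constant to linear.

The imitations match marginals approximately, and we have not shown that
they can match them exactly. For adaptive or nontolerant certifiers we
prove only that the number of readings is unbounded, and its growth rate
remains open. The results concern the number of checks read. They give no
lower bound on the running time of a decoder that reads the whole
syndrome.

\appendix
\section{Three elementary estimates}

\textbf{(A1) Short cycles.} \emph{Fix $\ell$ and $\gamma>0$. The
probability that at least $\gamma M$ nodes of $G$ lie on cycles of length
at most $\ell$ decays faster than any exponential in $M$.}

Since degrees are bounded, this event yields $m$ disjoint such cycles,
with $m$ proportional to $M$ and $m\ell\le\Ed/2$. A cycle of length $j$
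is specified by $j$ pairs of sockets in at most $(CM)^j$ ways. Any
$j'\le\Ed/2$ prescribed pairs are all matched with probability at most
$(2/\Ed)^{j'}$. So the probability is at most $C_\ell^m/m!$.

\textbf{(A2) Cutting small sets.} \emph{For every $\epsilon>0$ there are
$a>0$ and $D$ such that w.h.p. every set $A$ of at most $aM$ checks
splits into components of size at most $D$ after at most $\epsilon|A|$
checks are deleted.}

We may assume $\epsilon<1$. Let $\gamma=\epsilon/(3d+3)$. A union bound
over nodes and sockets shows that some $n\le(d+1)aM$ nodes span more than
$(1+\gamma)n$ edges with probability at most $[C(n/M)^\gamma]^n$. For
small $a$ the sum over $n$ tends to zero, so we may assume that no such
set exists.

Consider the subgraph formed by $A$ and its bits, which has at most
$(d+1)|A|$ nodes. A component with $n>1/\gamma$ nodes becomes a tree
after at most $\gamma n+1\le2\gamma n$ edges are deleted. Root this tree,
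and repeatedly cut off a minimal subtree with at least $1/\gamma$ nodes.
This deletes at most $\gamma n$ further edges and leaves pieces of at
most $D=\lceil d/\gamma\rceil+1$ nodes. Finally, remove from $A$ the
check at the end of each deleted edge.

\textbf{(A3) From single sites to a block.} \emph{Let $P$ and $P'$ be
laws on $\{\pm1\}^W$ with single-site conditional means $u_\mu$ and
$v_\mu$, where $|v_\mu|\le\theta<1$. Then
$\|P-P'\|_{\rm TV}\le C\sum_{\mu\in W}\E_P|u_\mu-v_\mu|$, with $C$
depending only on $|W|$ and $\theta$.}

Every point has $P'$-probability at least $((1-\theta)/2)^{|W|}$. Put
$g=P/P'$. If $z$ and $z'$ differ only at $\mu$, then
\[
|g(z)-g(z')|=\frac{P(z)+P(z')}{P'(z)+P'(z')}\cdot
\frac{2|u_\mu-v_\mu|}{1-v_\mu^2}.
\]
Summing over all edges of the cube bounds $\max g-\min g$ by
$C\sum_\mu\E_P|u_\mu-v_\mu|$. Since $g$ has mean one under $P'$, the same
bound holds for the total variation distance.

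\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, Bell Syst. Tech. J. \textbf{27}, 379
(1948).
\bibitem{Gallager} R. G. Gallager, IRE Trans. Inf. Theory \textbf{8}, 21
(1962).
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}
(Cambridge University Press, 2008).
\bibitem{MM} M. M\'ezard and A. Montanari, \emph{Information, Physics,
and Computation} (Oxford University Press, 2009).
\bibitem{Glassy} A. Montanari, The glassy phase of Gallager codes,
arXiv:cond-mat/0104079.
\bibitem{Franz} S. Franz, M. Leone, A. Montanari and F. Ricci-Tersenghi,
The dynamic phase transition for decoding algorithms,
arXiv:cond-mat/0205051.
\bibitem{Huang} H. Huang, Code optimization, frozen glassy phase and
improved decoding algorithms for low-density parity-check codes,
arXiv:1407.0779.
\bibitem{Tight} A. Montanari, Tight bounds for LDPC and LDGM codes under
MAP decoding, IEEE Trans. Inf. Theory \textbf{51}, 3221 (2005), Sec.~6.
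\bibitem{GMU} A. Giurgiu, N. Macris and R. Urbanke, Spatial coupling as a
proof technique and three applications, IEEE Trans. Inf. Theory
\textbf{62}, 5281 (2016).
\bibitem{Vontobel} P. O. Vontobel, Counting in graph covers, IEEE Trans.
Inf. Theory \textbf{59}, 6018 (2013).
\bibitem{Maxwell} C. M\'easson, A. Montanari and R. Urbanke, Maxwell
construction: the hidden bridge between iterative and maximum a
posteriori decoding, arXiv:cs/0506083.
\bibitem{BHR} E. Ben-Sasson, P. Harsha and S. Raskhodnikova, Some 3CNF
properties are hard to test, SIAM J. Comput. \textbf{35}, 1 (2005).
\bibitem{Bowen} L. Bowen, The ergodic theory of free group actions:
entropy and the $f$-invariant, Groups Geom. Dyn. \textbf{4}, 419 (2010).
\bibitem{BC} C. Bordenave and P. Caputo, Large deviations of empirical
neighborhood distribution in sparse random graphs, Probab. Theory Relat.
Fields \textbf{163}, 149 (2015).
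\bibitem{BBS} \'A. Backhausz, C. Bordenave and B. Szegedy, Typicality and
entropy of processes on infinite trees, arXiv:2102.02653.
\bibitem{Shriver} C. Shriver, Typical sofic entropy and local limits for
free group shift systems, arXiv:2308.08041, and his earlier work cited
there.
\bibitem{BS} \'A. Backhausz and B. Szegedy, On the almost eigenvectors of
random regular graphs, Ann. Probab. \textbf{47}, 1677 (2019).
\bibitem{Indep} The independence ratio of random regular graphs and the
limits of factors of iid, arXiv:2612.51040, Sec.~6.
\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby, A
pseudorandom generator from any one-way function, SIAM J. Comput.
\textbf{28}, 1364 (1999).
\bibitem{Maurey} B. Maurey, Construction de suites sym\'etriques, C. R.
Acad. Sci. Paris \textbf{288}, 679 (1979).
\bibitem{KYMP} S. Kumar, A. J. Young, N. Macris and H. D. Pfister,
Threshold saturation for spatially coupled LDPC and LDGM codes on BMS
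channels, IEEE Trans. Inf. Theory \textbf{60}, 7389 (2014).
\end{thebibliography}

\end{document}
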